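# Every Generic Exact Smoothing Is a Coupled Moreau Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all generic ways of smoothing a strongly convex objective without changing its value at the solution. A smoothing is called generic if it is defined in every dimension, preserves order, commutes with isometries, treats independent blocks of variables independently, and is continuous along increasing sequences. We prove that these are exactly the Moreau envelopes in which the proximal point is replaced by a random vector and the proximal term by a quadratic form. Convexity and Lipschitz continuity of the gradient are consequences of the axioms. The result is a counterpart, for convex functions, of Löwner's theorem on monotone matrix functions. Every nontrivial generic smoothing can be used in the QuickeNing algorithm. The classical envelope is the unique one with the best condition number for a given smoothness constant, and none provides the second-order regularity assumed in superlinear Quasi-Newton theory, even for the Elastic-Net.

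## 1 Introduction

Many estimation problems in machine learning take the form

$$\min_{x\in\mathbb R^d}\Big\{f(x)\triangleq \frac1n\sum_{i=1}^n f_i(x)+\psi(x)\Big\},$$

with smooth convex losses $f_i$ and a convex penalty $\psi$ that may be non-smooth. Catalyst and QuickeNing [Lin, Mairal, and Harchaoui, 2015, 2017] accelerate first-order methods for this problem by applying, respectively, Nesterov's method and L-BFGS to the Moreau envelope

$$F_\kappa(x)\triangleq\min_{z\in\mathbb R^d}\Big\{f(z)+\frac\kappa2\|z-x\|^2\Big\}. \tag{1}$$

This smoothing is exact, since it changes neither the solution nor the optimal value. It also has two limitations. Its condition number is $1+\kappa/\mu$ for $\mu$-strongly convex objectives, and it need not be twice differentiable. The QuickeNing presentation closes by asking about other smoothing techniques. We address the question in its complete form: *what are all the exact smoothings that are as generic as (1), and does one of them suit Quasi-Newton methods better?*

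Our main contribution is a representation theorem. Five elementary properties of (1), none of which asks the output to be convex or differentiable, force the formula

$$F(x)=\min_{Z}\Big\{\mathbb E f(Z)+\frac12\,\mathcal E(Z-x)\Big\}.$$

Here $Z$ is a random vector, and $\mathcal E$ is a quadratic form that acts coordinate by coordinate and depends neither on $f$ nor on $d$. We call $F$ a *coupled Moreau envelope*. We then show that (i) the outer-loop analysis of QuickeNing holds for all such smoothings; (ii) the classical envelope is optimal among them in three senses; (iii) for each of them, there are objectives on which no preconditioner does substantially better than the identity, however close one is to the solution.

Section 2 discusses earlier work. Section 3 states the theorem, Section 4 proves it, and Section 5 develops its consequences for Quasi-Newton methods.

## 2 Related work and preliminaries

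### 2.1 Smoothing techniques and Quasi-Newton methods

Common smoothing techniques rely on infimal convolution [Nesterov, 2005, Beck and Teboulle, 2012] or on random perturbations [Duchi et al., 2012]. The forward-backward envelope [Stella et al., 2016] is exact, but it depends on a splitting of $f$. Proximal averages and compositions [Bauschke et al., 2008, Combettes, 2023] couple several proximal problems, as our formula does. These works construct particular operations, whereas we seek a converse.

Second-order properties of (1) are studied by Lemaréchal and Sagastizábal [1997], and they underlie the superlinear convergence of variable metric proximal point algorithms [Burke and Qian, 2000]. The issue remains in recent analyses of BFGS. The global superlinear rate of Jin et al. [2024] assumes a Lipschitz Hessian, while the bounds of Ding et al. [2026], which assume only a Lipschitz gradient, give the $O(1/k)$ rate of gradient descent in function value.

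### 2.2 Axiomatic characterizations

Alvarez et al. [1993] classify monotone smoothing semigroups under a locality assumption, and Artstein-Avidan and Milman [2009] characterize the Legendre transform among order-reversing involutions. Hofstätter and Knoerr [2023] classify additive equivariant maps on convex functions. We assume no semigroup law, locality, invertibility, or additivity.

The closest results concern matrices. Löwner [1934] gave an integral formula for functions that preserve the order of symmetric matrices of all sizes, and Kubo and Ando [1980] deduced a classification of matrix means. Such means have been extended to convex functions [Atteia and Raïssouli, 2001, Fujii, 2003], but we know of no analogue of Theorem 1 in that setting. Example 2 below shows that the direct transcription of Löwner's formula is false.

Our proof adapts three known ideas: the dilation argument that turns monotonicity into concavity [see Hansen and Pedersen, 1982], the dual representation of convex risk measures [Föllmer and Schied, 2002], and the separation argument of Effros and Winkler [1997], which Pálfia [2020] used to extend Löwner's theorem to several variables.

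### 2.3 Notation

Let $\Gamma_d$ be the set of closed proper convex functions $\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that are bounded below, and let $\mathcal F_d\subset\Gamma_d$ be the set of those that are strongly convex. We write $q=\frac12\|\cdot\|^2$ in any dimension, and $\iota_a\in\mathcal F_d$ for the function equal to $0$ at $a$ and $+\infty$ elsewhere. We also set

$$(f\oplus g)(x,y)\triangleq f(x)+g(y),\qquad f^{[t]}(x)\triangleq t\,f(x/\sqrt t)\quad(t>0).$$

The notation $f_k\uparrow f$ denotes nondecreasing pointwise convergence.

## 3 Coupled Moreau envelopes: a description of all generic smoothings

**Definition 1 (Generic smoothing).** A generic smoothing $S$ assigns to each $d\ge1$ and each $f\in\mathcal F_d$ a finite-valued function $Sf:\mathbb R^d\to\mathbb R$, with the following properties.

- **(S1) Exactness.** $Sf(x^\star)=f(x^\star)$ at the minimizer $x^\star$ of $f$.
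- **(S2) Monotonicity.** If $f\le g$, then $Sf\le Sg$.
- **(S3) Invariance.** $S(f\circ T)=(Sf)\circ T$ for every affine isometry $T$ of $\mathbb R^d$.
- **(S4) Separability.** $S(f\oplus g)=Sf\oplus Sg$.
- **(S5) Continuity.** If $f_k\uparrow f$ with $f_k,f\in\mathcal F_d$, then $Sf_k\to Sf$ pointwise.

Let $(\Omega,\mathbb P)$ be a probability space. A *closed form* is a lower semicontinuous map $\mathcal E:L^2(\Omega)\to[0,+\infty]$ whose domain is a linear subspace, on which $\mathcal E(z)=\mathcal E(z,z)$ for a symmetric bilinear form. For a random vector $Z=(Z_1,\dots,Z_d)$, we put $\mathcal E(Z)\triangleq\sum_i\mathcal E(Z_i)$.

**Definition 2 (Coupled Moreau envelope).** A coupling is a closed form with $\kappa\triangleq\mathcal E(1)<\infty$. The associated envelope of $f\in\mathcal F_d$ is

$$S_{\mathcal E}f(x)\triangleq\min_{Z\in L^2(\Omega;\mathbb R^d)}\Big\{h(Z)\triangleq\mathbb E f(Z)+\frac12\,\mathcal E(Z-x)\Big\}. \tag{2}$$

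**Theorem 1 (Representation of generic smoothings).** *A map $S$ is a generic smoothing if and only if $S=S_{\mathcal E}$ for some probability space and some coupling $\mathcal E$.*

When $\Omega$ is a single point, (2) is the Moreau envelope. When $\Omega$ is finite, it involves finitely many copies of $f$, tied to $x$ and to each other by a positive semidefinite matrix.

**Example 1 (Mixtures).** Let $\mathbb P=\nu$ be a probability measure with finite mean on $\Omega=[0,\infty)$, and let $\mathcal E(z)=\int t\,z(t)^2\,d\nu(t)$. Then $S_{\mathcal E}f=\int F_t\,d\nu(t)$, where $F_0\equiv\min f$.

On quadratic functions, every generic smoothing agrees with a mixture, by (9) below. This is what Löwner's theorem predicts. On general convex functions, mixtures do not suffice.

**Example 2 (A smoothing that is not a mixture).** On a two-point space, let $\tau$ equal $5/2$ with probability $4/5$ and $-5$ with probability $1/5$, so that $\mathbb E\tau=1$. Take $\mathcal E(z)=\kappa(\mathbb E[\tau z])^2$ with $\kappa>0$. Conjugating (2) gives

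$$(S_{\mathcal E}f)^*(y)=\mathbb E f^*(\tau y)+\frac{\|y\|^2}{2\kappa}.$$

Such averages of dilations also appear in Hofstätter and Knoerr [2023]. For $s>0$, consider the scalar function

$$q_s^+(x)\triangleq sx^2/2\ \text{ if }x\ge0,\qquad q_s^+(x)\triangleq+\infty\ \text{ otherwise}. \tag{3}$$

Its conjugate is $y_+^2/(2s)$. Since $\mathbb E\tau_+^2=\mathbb E\tau_-^2=5$, the function $S_{\mathcal E}q_s^+$ is exactly quadratic. In contrast, a non-constant mixture applied to $q_s^+$ has a strictly larger second derivative to the left of $0$ than to the right.

**Remark 1 (Independence of the axioms).** Each map below violates one axiom and satisfies the other four.

| Map | Axiom violated |
|---|---|
| Gaussian convolution of $F_\kappa$ | (S1) |
| $\min f+q(\cdot-x^\star)$ | (S2) |
| Infimal convolution of $f$ with the $\ell_1$-norm | (S3) |
| Infimal convolution of $f$ with the Euclidean norm | (S4) |
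| $\min f+\frac12\operatorname{dist}(\cdot,\operatorname{dom}f)^2$ | (S5) |

**Remark 2 (Non-strongly convex objectives).** Suppose that $S$ is also defined on $\Gamma_d$ and that $S(f+\varepsilon q)\to Sf$ as $\varepsilon\downarrow0$. Exchanging the infima over $\varepsilon$ and $Z$ shows that (2) holds on $\Gamma_d$, with an infimum in place of the minimum.

## 4 Proof of the representation theorem

We first check that coupled envelopes are generic. For the converse, we show that a generic smoothing is concave in $f$. One separation argument then produces the probability space, and a second one produces the coupling.

### 4.1 Coupled envelopes are generic

**Lemma 1 (Existence and monotone limits).** *Let $\mathcal E$ be a closed form, and for $f\in\mathcal F_d$ let*

$$\Psi(f)\triangleq\inf_Z\Big\{\mathbb Ef(Z)+\frac12\mathcal E(Z)\Big\}\in(-\infty,+\infty].$$

*If $\Psi(f)$ is finite, the infimum is attained at a unique $Z$. If $f_k\uparrow f$ in $\mathcal F_d$, then $\Psi(f_k)\uparrow\Psi(f)$.*

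*Proof.* The objective is strongly convex and coercive on $L^2$. It is lower semicontinuous by Fatou's lemma, hence weakly lower semicontinuous. This gives the first claim.

Let $\ell=\lim_k\Psi(f_k)\le\Psi(f)$. We may assume $\ell<\infty$. The minimizers $Z^k$ satisfy $\mathbb Ef_1(Z^k)\le\ell$, so a subsequence converges weakly to some $Z$. For each fixed $j$, weak lower semicontinuity gives $\mathbb Ef_j(Z)+\frac12\mathcal E(Z)\le\ell$. Monotone convergence in $j$ yields $\Psi(f)\le\ell$. ∎

For a coupling, $S_{\mathcal E}f(x)=\Psi(f(x+\cdot))$ is finite, since a constant $Z\in\operatorname{dom}f$ has finite cost in (2). Lemma 1 gives (S5). The choice $Z=x^\star$ gives (S1), and (S2) and (S4) are immediate. Finally, $\mathcal E(UZ)=\mathcal E(Z)$ for orthogonal $U$ by bilinearity, which gives (S3).

### 4.2 From separability to concavity

From now on, $S$ is a generic smoothing. For $f\in\Gamma_d$, define

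$$\Phi(f)\triangleq\lim_{\varepsilon\downarrow0}S(f+\varepsilon q)(0).$$

The limit exists by (S2). By (S1), $S(a+\varepsilon q)(0)=a$ for every constant $a$. Hence $\Phi(a)=a$, and $\Phi(f)\ge\inf f$ is finite. The axioms also show that $\Phi$ is monotone and invariant under orthogonal maps, and that

$$\Phi(f\oplus g)=\Phi(f)+\Phi(g),\qquad\Phi(\iota_0)=0.$$

Since $(f+a)\oplus0=f\oplus a$, we have $\Phi(f+a)=\Phi(f)+a$.

**Lemma 2 (Contraction, scaling, and concavity).** *Let $f,g\in\Gamma_d$.*

*(a) If $A\in\mathbb R^{d\times m}$ has operator norm at most $1$ and $f\circ A$ is proper, then $\Phi(f)\le\Phi(f\circ A)$.*

*(b) $\Phi(f^{[t]})=t\,\Phi(f)$ for all $t>0$.*

*(c) If $0<\theta<1$ and $f+g$ is proper, then $\theta\Phi(f)+(1-\theta)\Phi(g)\le\Phi(\theta f+(1-\theta)g)$.*

*(d) If $f\in\mathcal F_d$, then $\varepsilon\mapsto\Phi(f+\varepsilon q)$ is continuous at $0$, and $\Phi(f)=Sf(0)$.*

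*Proof.* (a) The map $x\mapsto(Ax,(I-A^\top A)^{1/2}x)$ is an isometry from $\mathbb R^m$ into $\mathbb R^{d+m}$. It can therefore be written $x\mapsto U(x,0)$ with $U$ orthogonal. Then $(f\oplus0)\circ U\le(f\circ A)\oplus\iota_0$, and we apply $\Phi$ to both sides.

(b) Let $n$ be a positive integer, let $G=f\oplus\dots\oplus f$ with $n$ terms, and let $Vx=(x,\dots,x)/\sqrt n$. Then $G\circ V=f^{[n]}$, and convexity of $f$ gives $f^{[n]}\circ V^\top\le G$. Using (a) twice,

$$n\Phi(f)=\Phi(G)\le\Phi(f^{[n]})\le\Phi(f^{[n]}\circ V^\top)\le\Phi(G).$$

Since $(f^{[s]})^{[t]}=f^{[st]}$, the claim follows for rational $t$. For real $t$, we may add a constant and assume $f\ge0$. If $t\le t'$, then $f^{[t]}(\sqrt{t/t'}\,\cdot)\le f^{[t']}$. By (a), $\Phi(f^{[t]})$ is thus nondecreasing in $t$, and we conclude by density.

(c) Composing $f^{[\theta]}\oplus g^{[1-\theta]}$ with the isometry $x\mapsto(\sqrt\theta\,x,\sqrt{1-\theta}\,x)$ gives $\theta f+(1-\theta)g$. Apply (a) and (b).

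(d) Let $f$ be $\mu$-strongly convex. By (c), $\varepsilon\mapsto\Phi(f+\varepsilon q)$ is finite and concave on $(-\mu,\infty)$, hence continuous. For $0<\varepsilon<\mu$, (S2) gives $\Phi(f-\varepsilon q)\le Sf(0)\le\Phi(f)$. Let $\varepsilon\downarrow0$. ∎

### 4.3 The cost of a random vector

A *test function* is a function $\varepsilon q+g$, where $\varepsilon>0$ is rational and $g$ is a maximum of finitely many affine functions with rational coefficients. There are countably many test functions, over all dimensions.

If $f\in\mathcal F_d$ is $\mu$-strongly convex and $\varepsilon\in(0,\mu)$ is rational, there are test functions such that

$$\varepsilon q+g_k\uparrow f\qquad\text{and}\qquad\Phi(\varepsilon q+g_k)\uparrow\Phi(f). \tag{4}$$Indeed, the conjugate of $f-\varepsilon q$ is finite and continuous, so $f-\varepsilon q$ is the supremum of its rational affine minorants. The second limit follows from (S5) and Lemma 2(d).

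For a square-integrable random vector $Z$ in $\mathbb R^d$, define its *cost*

$$c(Z)\triangleq\sup_{f\in\Gamma_d}\{\Phi(f)-\mathbb Ef(Z)\}\in[0,+\infty].$$

**Lemma 3 (Properties of the cost).**

*(a) The supremum may be restricted to $\mathcal F_d$, or to test functions. In particular, $c$ is lower semicontinuous on $L^2$.*

*(b) If $\|A\|\le1$, $t>0$, and $Z,Z'$ are defined on the same space, then*

$$c(AZ)\le c(Z),\qquad c(tZ)=t^2c(Z),\qquad c\big((Z,Z')\big)\ge c(Z)+c(Z').$$

*Proof.* (a) Replacing $f$ by $f+\varepsilon q$ lowers $\Phi(f)-\mathbb Ef(Z)$ by at most $\varepsilon\,\mathbb Eq(Z)$. This reduces the supremum to $\mathcal F_d$, and (4) reduces it to test functions. For a test function $p$, the map $Z\mapsto\mathbb Ep(Z)$ is continuous on $L^2$.

(b) If $\mathbb Ef(AZ)<\infty$, then $f\circ A$ is proper, and Lemma 2(a) gives

$$\Phi(f)-\mathbb Ef(AZ)\le\Phi(f\circ A)-\mathbb E(f\circ A)(Z)\le c(Z).$$

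The second relation follows from $f^{[t^2]}(tZ)=t^2f(Z)$ and Lemma 2(b). For the third, restrict the supremum to functions $f\oplus g$. ∎

### 4.4 Construction of the probability space

Enumerate the test functions as $p_1,p_2,\dots$, with $p_j$ defined on $\mathbb R^{d_j}$. Let $\bar p_m=p_1\oplus\dots\oplus p_m$, defined on $E_m=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$. The next lemma constructs the proximal points of all test functions on a common probability space.

**Lemma 4 (Joint proximal points).** *There are square-integrable random vectors $W_j\in\mathbb R^{d_j}$ on one probability space such that, with $\alpha_j\triangleq\Phi(p_j)-\mathbb Ep_j(W_j)$ and $\bar W_m\triangleq(W_1,\dots,W_m)$,*

$$c(\bar W_m)=\alpha_1+\dots+\alpha_m\qquad\text{for all }m. \tag{5}$$

*Proof.* **Step 1: a supporting linear functional.** Let $\mathcal X_m$ be the space of continuous functions $u$ on $E_m$ such that $|u|\le C(1+q)$ for some $C$. We regard $\mathcal X_m$ as a subspace of $\mathcal X_{m+1}$, and set $\mathcal X=\bigcup_m\mathcal X_m$.

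Let $\mathcal U$ be the set of $u\in\mathcal X$ for which there exist an $m$ with $u\in\mathcal X_m$, and a convex function $f$ on $E_m$, bounded below, such that

$$f\le\bar p_m+u\qquad\text{and}\qquad\Phi(f)>\Phi(\bar p_m).$$

We call $f$ a witness for $u$. If $f$ is a witness at level $m$, then $f\oplus p_{m+1}$ is a witness at level $m+1$. Any two elements of $\mathcal U$ thus have witnesses at a common level, and Lemma 2(c) shows that $\mathcal U$ is convex. By monotonicity, $0\notin\mathcal U$.

The constant $1$ is an algebraic interior point of $\mathcal U$. Indeed, if $|u|\le C(1+q)$ on $E_m$, then $\bar p_m+1-|t|C(1+q)$ is a witness for $1+tu$ when $|t|$ is small, by Lemma 2(d).

The algebraic Hahn–Banach theorem therefore provides a nonzero linear functional $\Lambda$ on $\mathcal X$ that is nonnegative on $\mathcal U$. It is positive at the interior point $1$, and we normalize it so that $\Lambda(1)=1$. If $u\ge0$, then $u+\delta\in\mathcal U$ for all $\delta>0$, so $\Lambda(u)\ge0$.

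If $f\in\mathcal X_m$ is convex and bounded below, then $u=f-\bar p_m-\Phi(f)+\Phi(\bar p_m)+\delta$ belongs to $\mathcal U$ for all $\delta>0$, with witness $\bar p_m+u$. Hence

$$\Phi(f)-\Lambda(f)\le\Phi(\bar p_m)-\Lambda(\bar p_m). \tag{6}$$

**Step 2: a probability measure.** By the Riesz theorem, $\Lambda$ is represented on compactly supported continuous functions on $E_m$ by a positive measure $\mathbb P_m$. Let $\chi_R\uparrow1$ be nonnegative continuous compactly supported cutoffs, with $\chi_R=1$ on the ball of radius $R$. For $0\le u\in\mathcal X_m$,

$$\int u\,d\mathbb P_m=\lim_R\Lambda(u\chi_R)\le\Lambda(u).$$

In particular, $1+q$ is integrable. If $u$ is continuous and $u(x)=o(\|x\|^2)$ at infinity, then $|u-u\chi_R|\le\delta_R(1+q)$ with $\delta_R\to0$. Positivity of $\Lambda$ then gives $\Lambda(u)=\int u\,d\mathbb P_m$.

Applying this identity to bounded continuous functions shows that the $\mathbb P_m$ are consistent probability measures. Kolmogorov's extension theorem provides random vectors $W_j$ such that $\bar W_m$ has law $\mathbb P_m$. Since $\bar p_m$ is bounded below, we also have $\Lambda(\bar p_m)\ge\mathbb E\bar p_m(\bar W_m)$.

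**Step 3: the cost of $\bar W_m$.** Let $f$ be closed, proper, and strongly convex on $E_m$. Apply (6) to the functions $\varepsilon q+g_k$ of (4). Each $g_k$ has linear growth and satisfies $g_k\le f$, so $\Lambda(g_k)=\mathbb Eg_k(\bar W_m)\le\mathbb Ef(\bar W_m)$. Therefore

$$\Phi(\varepsilon q+g_k)\le\varepsilon\Lambda(q)+\mathbb Ef(\bar W_m)+\sum_{j\le m}\alpha_j.$$

Letting $k\to\infty$ and then $\varepsilon\downarrow0$, Lemma 3(a) gives $c(\bar W_m)\le\sum_{j\le m}\alpha_j$. The choice $f=\bar p_m$ gives the reverse inequality. ∎

### 4.5 Construction of the coupling

List the scalar coordinates of $W_1,W_2,\dots$ as one sequence $W=(w_1,w_2,\dots)$.

**Lemma 5 (Quadratic majorant of the cost).** *There is an infinite symmetric matrix $M$, whose finite principal submatrices are positive semidefinite, such that*

$$c(AW)\le\tfrac12\operatorname{tr}(AMA^\top) \tag{7}$$

*for every matrix $A$ with finitely many rows and finitely many nonzero columns. Moreover, the diagonal block of $M$ corresponding to $W_j$ has trace $2\alpha_j$.*

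*Proof.* Fix $m$. If $A^\top A\preceq B^\top B$, then $A=CB$ for some $C$ with $\|C\|\le1$, and Lemma 3(b) gives $c(A\bar W_m)\le c(B\bar W_m)$. Hence

$$N(A^\top A)\triangleq c(A\bar W_m)$$

is a well-defined nondecreasing function on positive semidefinite matrices. By Lemma 3(b), it is positively homogeneous of degree one, and it is finite by (5). It is also superadditive, since stacking $A$ on top of $B$ produces the Gram matrix $A^\top A+B^\top B$.

Thus $N$ is concave, and it has a symmetric supergradient $\frac12M^m$ at the interior point $I$. Homogeneity gives

$$N(I)=\tfrac12\operatorname{tr}M^m,\qquad 0\le N(X)\le\tfrac12\operatorname{tr}(M^mX)\quad\text{for all }X\succeq0.$$

In particular, $M^m\succeq0$. Its $j$-th diagonal block satisfies $\alpha_j\le c(W_j)\le\frac12\operatorname{tr}M^m_{jj}$. By (5), the two extreme terms have the same sum over $j\le m$. They are therefore equal for each $j$.

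It follows that each fixed entry of $M^m$ is bounded as $m\to\infty$. A diagonal extraction gives an entrywise limit $M$. Each required property involves finitely many entries, and so passes to the limit. ∎

*End of the proof of Theorem 1.* Write $M_{ik}=\langle v_i,v_k\rangle$ for vectors $v_i$ in a Hilbert space $\mathcal H$. Let $G$ be the closed linear span of the pairs $(w_i,v_i)$ in $L^2(\Omega)\times\mathcal H$, and set

$$\mathcal E(z)\triangleq\min\{\|v\|^2:(z,v)\in G\},$$

with the value $+\infty$ if no such $v$ exists. The minimizing $v$ is the unique admissible vector orthogonal to $\{v':(0,v')\in G\}$. It depends linearly on $z$, so $\mathcal E$ is a quadratic form. Its sublevel sets are closed, because $G$ is weakly closed and closed balls of $\mathcal H$ are weakly compact. Hence $\mathcal E$ is a closed form.

If $\mathcal E(Z)<\infty$, the definition of $G$ provides matrices $A_k$ such that $A_kW\to Z$ in $L^2$ and $\operatorname{tr}(A_kMA_k^\top)\to\mathcal E(Z)$. By (7) and Lemma 3(a), $c(Z)\le\frac12\mathcal E(Z)$. With $\Psi$ as in Lemma 1, this means that $\Phi\le\Psi$ on $\mathcal F_d$.

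On the other hand, $\mathcal E(W_j)\le2\alpha_j$, so

$$\Psi(p_j)\le\mathbb Ep_j(W_j)+\alpha_j=\Phi(p_j).$$

Thus $\Phi=\Psi$ on test functions. By (4) and Lemma 1, they agree on every $\mathcal F_d$.

In dimension one, $\mathcal E(1)=2\Psi(\iota_1)=2\Phi(\iota_1)<\infty$, so $\mathcal E$ is a coupling. Finally, (S3) and Lemma 2(d) give

$$Sf(x)=\Phi(f(x+\cdot))=\Psi(f(x+\cdot))=S_{\mathcal E}f(x).\qquad∎$$

## 5 Consequences for Quasi-Newton acceleration

Fix a generic smoothing $S=S_{\mathcal E}$ and write $F=Sf$. If $\kappa=\mathcal E(1)$ is zero, taking $Z=x^\star$ shows that $F\equiv\min f$. We exclude this trivial smoothing and assume $\kappa>0$.

### 5.1 Basic properties and inexact gradients

A closed form can be written $\mathcal E(z)=\|K^{1/2}z\|_{L^2}^2$ for a nonnegative self-adjoint operator $K$ on the closure of its domain [Kato, 1966, Chapter VI]. Let $\nu$ be the spectral measure of $K$ at the unit vector $1$. It is a probability measure on $[0,\infty)$ with mean $\kappa$. For $s>0$, the spectral theorem gives

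$$\sigma(s)\triangleq\min_z\{s\,\mathbb Ez^2+\mathcal E(z-1)\}=\int\frac{st}{s+t}\,d\nu(t). \tag{8}$$

The function $\sigma$ is positive and strictly increasing, with $\sigma(\infty)=\kappa$. By homogeneity of (2), and by (S3) and (S4),

$$f(x)=\tfrac12x^\top Ax\ \text{ with }A\succ0\quad\Longrightarrow\quad F(x)=\tfrac12x^\top\sigma(A)x. \tag{9}$$

**Proposition 1 (Automatic convexity and smoothness).** *If $f$ is $\mu$-strongly convex, then $F$ is $\sigma(\mu)$-strongly convex, has a $\kappa$-Lipschitz gradient, and has the same minimizer and minimum as $f$. If $\nabla f$ is $L$-Lipschitz, then $\nabla F$ is $\sigma(L)$-Lipschitz.*

*Proof.* By (8), the quadratic form

$$(x,Z)\mapsto\mu\,\mathbb Eq(Z)+\tfrac12\mathcal E(Z-x)-\sigma(\mu)q(x)$$

is nonnegative, hence convex. Adding $\mathbb E(f-\mu q)(Z)$ and minimizing over $Z$ shows that $F-\sigma(\mu)q$ is convex. The claim on the minimizer follows from $F\ge\min f$ and (S1).

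Let $Z$ solve (2) at $x$, and let $v\in\mathbb R^d$. If $\nabla f$ is $L$-Lipschitz, let $V$ solve (2) for $Lq$ at $v$. Otherwise, take $V=0$ and $L=\infty$. Using $Z\pm V$ as candidates at $x\pm v$, the parallelogram identity gives

$$F(x+v)+F(x-v)\le2F(x)+\sigma(L)\|v\|^2.$$

A finite convex function satisfying this inequality has a $\sigma(L)$-Lipschitz gradient. ∎

**Lemma 6 (Approximation quality).** *Suppose that $h(Z)\le F(x)+\varepsilon$ in (2). Put $F_a=h(Z)$, $z=\mathbb EZ$, and $g_i=\mathcal E(x_i-Z_i,1)$. Then*

$$\|g-\nabla F(x)\|^2\le2\kappa\varepsilon,\qquad\max\{f(z),F(x-g/\kappa)\}\le F_a-\frac{\|g\|^2}{2\kappa}.$$

*Proof.* For every $v\in\mathbb R^d$,

$$\mathbb Ef(Z)+\tfrac12\mathcal E(Z-x-v)=F_a+\langle g,v\rangle+\tfrac\kappa2\|v\|^2.$$

The left side bounds both $F(x+v)$ and, by Jensen's inequality, $f(z)$. Taking $v=-g/\kappa$ proves the second claim.

For the exact solution $Z^\star$, the same identity gives a quadratic upper bound on $F$ that is tight at $x$. Hence $\nabla F(x)_i=\mathcal E(x_i-Z_i^\star,1)$. Optimality of $Z^\star$ and convexity of $f$ imply $\frac12\mathcal E(Z-Z^\star)\le h(Z)-h(Z^\star)\le\varepsilon$. The Cauchy–Schwarz inequality for $\mathcal E$ gives the first claim. ∎

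Given estimates $(g_k,F_k,z_k)$ at $x_k$, QuickeNing accepts a trial point if its estimated value is at most $F_k-\|g_k\|^2/(2\kappa)$. Otherwise, it moves to $x_k-g_k/\kappa$. Lemma 6 gives $\|g_k\|^2\ge\frac12\|\nabla F(x_k)\|^2-2\kappa\varepsilon_k$, so in both cases

$$\max\{F(x_{k+1}),f(z_k)\}\le F(x_k)-\frac1{4\kappa}\|\nabla F(x_k)\|^2+2\varepsilon_k.$$

This extends the approximate descent property of Lin et al. [2017] to all generic smoothings. If $\varepsilon_k\le\|\nabla F(x_k)\|^2/(16\kappa)$, strong convexity gives linear convergence with factor $1-\sigma(\mu)/(4\kappa)$.

### 5.2 Optimality of the classical envelope

We compare $S$ with a Moreau envelope that has the same smoothness constant, the same condition number, or equally strongly convex sub-problems.

**Proposition 2 (Extremal properties).** *Let $\mu>0$.*

*(a) We have $Sf\le F_\kappa$ and $\kappa/\sigma(\mu)\ge1+\kappa/\mu$. If the latter is an equality for a single $\mu$, then $Sf=F_\kappa$ for all $f$, in all dimensions.*

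*(b) Define $\kappa'$ by $\kappa/\sigma(\mu)=1+\kappa'/\mu$. Then $\sigma(s)/\kappa\le s/(s+\kappa')$ for all $s\ge\mu$.*

*(c) If $\mathcal E(z)\ge\kappa_0\,\mathbb Ez^2$ for all $z$, with $\kappa_0>0$, then for $L\ge\mu$,*

$$\frac{\sigma(L)}{\sigma(\mu)}\ge\frac{L(\mu+\kappa_0)}{\mu(L+\kappa_0)}.$$

*The Moreau envelopes with parameters $\kappa$, $\kappa'$, and $\kappa_0$ attain the respective bounds.*

*Proof.* (a) Restricting (2) to constant $Z$ gives $Sf\le F_\kappa$. The function $t\mapsto\mu t/(\mu+t)$ is strictly concave, so $\sigma(\mu)\le\mu\kappa/(\mu+\kappa)$, with equality only if $\nu$ is concentrated at $\kappa$. In that case $K1=\kappa1$, and

$$\mathcal E(Z-x)=\kappa\|\mathbb EZ-x\|^2+\mathcal E(Z-\mathbb EZ).$$

Replacing $Z$ by $\mathbb EZ$ then never increases $h$, so $Sf=F_\kappa$.

(b) Consider the probability measure $d\pi=t\,d\nu/\kappa$, and let $u=\mu/(\mu+t)$. Then

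$$\frac{\sigma(s)}\kappa=\int\frac{su}{(s-\mu)u+\mu}\,d\pi,\qquad\int u\,d\pi=\frac\mu{\mu+\kappa'}.$$

The first integrand is concave in $u$, and Jensen's inequality applies.

(c) The measure $\nu$ is supported in $[\kappa_0,\infty)$. The ratio of the integrands in (8) at $s=L$ and $s=\mu$ is $L(\mu+t)/(\mu(L+t))$, which is nondecreasing in $t$. ∎

By (9), statement (b) says that, for a given condition number, the Moreau envelope places every Hessian eigenvalue of a quadratic objective as close as possible, in ratio, to the smoothness constant. It therefore minimizes $\log\det(B_0\,\sigma(A)^{-1})$ for the initialization $B_0=\kappa I$ of QuickeNing. This is the potential used in the superlinear analysis of Rodomanov and Nesterov [2021].

### 5.3 Second-order regularity cannot be obtained

Example 2 removes a jump of the second derivative in dimension one. No generic smoothing achieves this in general.

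**Proposition 3 (No quadratic model at the solution).** *Let $\mu>0$.*

*(a) Let $d\ge2$ be a power of two, let $r>0$, and let $f=\mu q+\frac r2\|\cdot\|_1^2$. If $B\succ0$ and*

$$\tfrac12x^\top Bx\le F(x)\le\tfrac\gamma2x^\top Bx$$

*in a neighborhood of the solution $0$, then*

$$\gamma\ge\frac{\sigma(\mu+rd)}{\sigma(\mu+r)}>1.$$

*In particular, $F$ has no second-order expansion at $0$.*

*(b) For every $\lambda>0$, there are $a\in\mathbb R^3$ and $b\in\mathbb R$ such that the smoothing of the Elastic-Net objective*

$$\tfrac12(b-a^\top x)^2+\lambda\|x\|_1+\tfrac\mu2\|x\|^2$$

*has no second-order expansion at its solution.*

With $r=d^{-1/2}$ and $d\to\infty$, the bound in (a) tends to the full condition number $\kappa/\sigma(\mu)\ge1+\kappa/\mu$. By Proposition 1, the matrix $B=\sigma(\mu)I$ already achieves this value, so the bound is asymptotically sharp.

*Proof.* We use the following consequence of (S1)–(S4). For $\varphi\in\mathcal F_1$, in an orthonormal basis whose first vector is $u$,

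$$\varphi\oplus\mu q\le f\le\varphi\oplus\iota_0\quad\Longrightarrow\quad Sf(tu)=S\varphi(t)\ \text{ for all }t\in\mathbb R. \tag{10}$$

(a) For a coordinate vector $u$, (10) holds with $\varphi=(\mu+r)q$. If all entries of $u$ are $\pm d^{-1/2}$, then $\|x\|_1\ge\sqrt d\,|\langle u,x\rangle|$, with equality on $\mathbb Ru$. In that case, (10) holds with $\varphi=(\mu+rd)q$.

We compute the trace of $B$ in the coordinate basis and in a Hadamard basis, and obtain

$$\operatorname{tr}B\le d\,\sigma(\mu+r),\qquad\gamma\operatorname{tr}B\ge d\,\sigma(\mu+rd).$$

This proves the bound. A second-order expansion would have a positive definite matrix by Proposition 1, and would allow $\gamma$ arbitrarily close to $1$.

(b) With $q_s^+$ as in (3), let $\sigma_+(s)=2Sq_s^+(1)$. This function is concave, since (2) expresses it as an infimum of affine functions of $s$. By (S2) and Proposition 2(a),

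$$\sigma(s)\le\sigma_+(s)\le\frac{s\kappa}{s+\kappa}.$$

It thus tends to $\kappa$ without reaching it, and cannot be affine on $(\mu,\infty)$. The open intervals $(\mu+r,\mu+3r)$ cover this half-line, so concavity provides an $r>0$ with

$$\sigma_+(\mu+r)+\sigma_+(\mu+3r)<2\sigma_+(\mu+2r). \tag{11}$$

Take $a=\sqrt r\,\mathbf 1$ and $b=\lambda/\sqrt r$. Up to an additive constant, the objective is

$$f(x)=\mu q(x)+\tfrac r2(\mathbf 1^\top x)^2+\lambda(\|x\|_1-\mathbf 1^\top x),$$

whose solution is $0$. As $t\to\infty$, we have $f^{[t]}\uparrow f_\infty$, where $f_\infty$ equals $\mu q(x)+\frac r2(\mathbf 1^\top x)^2$ on $\mathbb R_+^3$ and $+\infty$ elsewhere. Rescaling $Z$ in (2) gives $S(f^{[t]})=F^{[t]}$.

Suppose that $F$ has a second-order expansion at $0$, with symmetric matrix $H$. Then (S5) gives $Sf_\infty(x)=\frac12x^\top Hx$. By (S3), $H$ is invariant under permutations of the coordinates, so $H=\beta_0I+\beta_1\mathbf 1\mathbf 1^\top$.

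Let $u_k=(e_1+\dots+e_k)/\sqrt k$ for $k=1,2,3$. On $\mathbb R_+^3$, we have $\mathbf 1^\top x\ge\sqrt k\langle u_k,x\rangle\ge0$, and the first inequality is an equality on $\mathbb R_+u_k$. Hence (10) applies to $f_\infty$ with $\varphi=q^+_{\mu+kr}$, and

$$\sigma_+(\mu+kr)=u_k^\top Hu_k=\beta_0+k\beta_1,\qquad k=1,2,3.$$

This contradicts (11). ∎

## 6 Conclusions and perspectives

Generic exact smoothings are precisely the coupled Moreau envelopes. The family is strictly larger than the mixtures suggested by Löwner's theorem, yet it removes neither limitation of the classical envelope. A smoothing that improves on either must give up one of the axioms (S1)–(S5), or use more information than the function $f$, such as a splitting. Proposition 3 concerns the geometry of the smoothed objective and is not a lower bound on the iteration count of a particular algorithm.

We leave open the classification without exactness. It would have to include Gaussian smoothing, for which the scaling identity of Lemma 2(b) fails.
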